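# Polynomial Composition for Horizon-Optimal LQR: Horizon-Dependent Data and an Arithmetic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composition methods compare all $N$ horizons of a time-varying LQR problem with $n$ states in $O(Nn^3)$ operations. They need the horizons to share their stage data, which fails for time-to-go weights and for per-horizon step sizes or multipliers. We let each stage be rational, of degree at most $d$, in one scalar chosen separately for each horizon. We count exact real operations and assume at most $n$ inputs. If every horizon has a unique minimizer, all optimal costs are computed in $\widetilde O(N(d+1)n^{\bar\omega})$ operations, where $\bar\omega\in(2,3]$ is any feasible matrix multiplication exponent. The weights may be indefinite, and no further invertibility is needed. For arbitrary symmetric weights, the horizons with a unique minimizer are identified and evaluated in $O((N(d+1)n^4)^{1+\delta})$ operations, for any fixed $\delta>0$. Finally, for $n\ge9$ and $N\ge(d+2)n$, every algebraic computation tree that merely selects an optimal horizon has depth $\Omega(N(d+1)n^\omega)$, where $\omega$ is the exponent of matrix multiplication. In that range, the first bound is optimal up to logarithms and an arbitrarily small power of $n$.

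*Nomenclature*

| Symbol | Meaning |
|---|---|
| $x_k,\ u_k,\ \lambda_k$ | state, input, costate |
| $z_k,\ p$ | $(x_k,\lambda_k,u_k)$ and its dimension $2n+m$ |
| $Q_k,S_k,R_k;\ Q^{\rm f}_T$ | stage weights; terminal weight of horizon $T$ |
| $J_T,\ T^\star$ | optimal cost of horizon $T$, an optimal horizon |
| $\theta_T,\ d$ | parameter of horizon $T$, degree bound |
| $\mathcal C$ | set of well-posed horizons |
| $\widetilde O$ | $O$ up to logarithmic factors in dimensions and degrees |

## I. Introduction

An optimal control problem whose duration is left open is a family of problems, one for each horizon. For LQR, solving them separately takes $O(N^2n^3)$ operations. Stachowicz and Theodorou [2] reduce this to one backward pass for stationary data. Dai and Ren [3] reach $O(Nn^3)$ for time-varying data with positive definite weights by composing inverse Riccati maps. Dinesh and Roy [1, Thm. 2] extend that bound to semidefinite state weights through a shifted coordinate. Their theorem needs three families of pivots to be invertible, which can fail for every shift [1, Rem. 2].

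Known methods already avoid that assumption. The composition rule of Särkkä and García-Fernández [4, Lem. 10] inverts only matrices $I+CJ$ with $C,J\succeq0$, which are nonsingular. Applied to successive prefixes, it solves the problem of [1] in $O(Nn^3)$ operations, or $O(Nn^{\bar\omega})$ with fast linear algebra. We take this as the baseline.

These composition methods reuse the first $T$ stages when passing to horizon $T+1$. Often those stages change with the horizon. Guidance laws weight the input by a power of $1/(T-k)$ [5], a step size may depend on $T$, and an energy budget gives each horizon its own Lagrange multiplier. For general time-varying data of this kind, we know of no earlier exact method that is subquadratic in $N$. We also know of no lower bound showing that the baseline is best possible.

This paper contributes the following, all in exact arithmetic and with at most $n$ inputs.

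1. *Horizon-dependent data.* For stages of degree $d$ in one scalar parameter, all horizons are evaluated in $\widetilde O(N(d+1)n^{\bar\omega})$ operations, provided each has a unique minimizer (Theorem 3). The case $d=0$ has no logarithmic factors and covers all problems of [1].
2. *Exact certification.* For arbitrary symmetric weights, uniqueness is decided for all horizons in time almost linear in $N(d+1)$, with a larger power of $n$ (Theorem 7). Indefinite weights were left open in [1].
3. *Optimality.* For $n\ge9$ and $N\ge(d+2)n$, an algebraic computation tree needs $\Omega(N(d+1)n^\omega)$ operations to select $T^\star$, even with one input and positive definite weights (Theorem 9). With $d=0$, this determines the exponent of $n$ for the problem of [1] in that range.

Section II gives the formulation and the quoted tools. Section III develops the algorithms, Section IV proves the lower bound, and Section V discusses limitations.

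## II. Preliminaries and Problem Formulation

### A. Horizon-Optimal LQR with Horizon-Dependent Data

Let $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ with $m\le n$. Stage $k\in\{0,\dots,N-1\}$ consists of matrices $A_k,B_k,Q_k,S_k,R_k$ depending on a scalar $\theta$, with $Q_k,R_k$ symmetric. Their entries are given as polynomials of degree at most $d$ divided by a common nonzero polynomial $\pi_k$ of degree at most $d$.

Horizon $T\in\{1,\dots,N\}$ comes with a real number $\theta_T$ such that $\pi_k(\theta_T)\ne0$ for $k<T$. As in [1, Alg. 1], it also has its own symmetric terminal weight $Q^{\rm f}_T$. Given $x_0$ and $w\ge0$, let $J_T$ be the infimum of

$$
\tfrac12x_T^\top Q^{\rm f}_Tx_T+\sum_{k=0}^{T-1}\ell_k+wT,\qquad
\ell_k=\tfrac12x_k^\top Q_kx_k+x_k^\top S_ku_k+\tfrac12u_k^\top R_ku_k, \tag{1}
$$

subject to $x_{k+1}=A_kx_k+B_ku_k$, **with all stage matrices evaluated at $\theta_T$**. We seek every $J_T$ and a minimizing horizon $T^\star$. For example, the input weight $R_k/(T-k)^d$ is obtained with $\theta_T=T$ and $\pi_k=(\theta-k)^d$.

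Horizon $T$ is *well posed* if (1) has a unique minimizer, that is, if its Hessian in $(u_0,\dots,u_{T-1})$ is positive definite. Then

$$J_T=\tfrac12x_0^\top P^{(T)}x_0+wT$$

for a symmetric $P^{(T)}$. The setting of [1] is $d=0$, $S_k=0$, $Q_k,Q_T^{\rm f}\succeq0$ and $R_k\succ0$. There every horizon is well posed.

### B. Computational Model and Algebraic Tools

Each real arithmetic operation or comparison has unit cost. Fix $\bar\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^{\bar\omega})$ operations. The infimum $\omega$ of such exponents is the same over $\mathbb R$ and $\mathbb C$, and $\omega<2.372$ [6]. We use four published facts.

**(F1)** Kernels and solutions of linear systems of size $O(p)$ cost $O(p^{\bar\omega})$ [7, Ch. 16].

**(F2)** For polynomials of degree at most $D$, multiplication, interpolation, the gcd and the list of Euclidean quotients cost $\widetilde O(D)$. Evaluation at $h$ points costs $\widetilde O(D+h)$ [8, Chs. 8–11].

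**(F3)** Let $G\in\mathbb R[\theta]^{2p\times p}$ have rank $p$, let $s\in\mathbb N^{2p}$ bound its row degrees, and put $|s|=\sum_i s_i$. The $s$-degree of a row $v$ is $\max_i(\deg v_i+s_i)$. A basis $W$ of the module $\{v\in\mathbb R[\theta]^{1\times2p}:vG=0\}$ whose $s$-degrees sum to at most $|s|$ can be computed deterministically in $\widetilde O(p^{\bar\omega-1}(|s|+p))$ operations. So can the product of $W$ with any $2p\times2p$ polynomial matrix whose row degrees are bounded by $s$ [9, Thms. 3.4, 3.7, 4.1, transposed].

**(F4)** The border rank of a complex tensor is the least $q$ for which it lies in the Zariski closure of the tensors of rank at most $q$. For $r\ge2$, the direct sum of $K$ tensors of $r\times r$ matrix multiplication has border rank at least $Kr^\omega$. This is a case of Schönhage's asymptotic sum inequality [10], [7, Chs. 15, 20].

## III. Polynomial Composition

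We represent a run of stages by linear equations between its end values, and compose these equations with $\theta$ left symbolic. The elimination step is the inverse-free product of matrix pencils studied by Benner and Byers [11]. Evaluating each prefix at its own point follows the idea behind the accumulating remainder tree of Costa, Gerbicz and Harvey [12]. We must show that degrees only add under elimination, and that the symbolic result remains valid at every required $\theta_T$.

### A. Stage Relations

Put $z_k=(x_k,\lambda_k,u_k)\in\mathbb R^p$, where $p=2n+m\le3n$. The optimality conditions of stage $k$ are

$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k,\\
\lambda_k&=Q_kx_k+S_ku_k+A_k^\top\lambda_{k+1},\\
0&=S_k^\top x_k+R_ku_k+B_k^\top\lambda_{k+1}.
\end{aligned}\tag{2}
$$

After multiplication by $\pi_k$, they read $E_kz_k+F_kz_{k+1}=0$, with $E_k,F_k\in\mathbb R[\theta]^{p\times p}$ of degree at most $d$.

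The *block* $[a,b)$ consists of stages $a,\dots,b-1$. Fix a value of $\theta$ at which their denominators are nonzero. A *trajectory* $y=(x_a,\dots,x_b;u_a,\dots,u_{b-1})$ obeys the dynamics. An *extremal* $z=(z_a,\dots,z_b)$ obeys all of (2), which leaves $u_b$ free. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form on trajectories with $\langle y,y\rangle=2\sum_{k=a}^{b-1}\ell_k$. For the trajectory of an extremal $z$ and any trajectory $y'$, (2) gives

$$
\langle z,y'\rangle=\sum_{k=a}^{b-1}\big(\lambda_k^\top x'_k-\lambda_{k+1}^\top x'_{k+1}\big)=\lambda_a^\top x'_a-\lambda_b^\top x'_b. \tag{3}
$$

The block is *positive* if $\langle y,y\rangle>0$ for every nonzero trajectory with $x_a=x_b=0$. Extension by zero shows that subblocks of positive blocks are positive. A pair $(E,F)$ of $p\times p$ matrices *represents* the block if the solutions of $Ez_a+Fz_b=0$ are exactly the end values of its extremals.

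When treating horizon $T$, we take stage $T$ to be the *closing stage* $A=0$, $B=0$, $S=0$, $Q=Q_T^{\rm f}$, $R=I$. This stage is positive, forces $x_{T+1}=0$, and contributes the terminal cost plus $\frac12\|u_T\|^2$. Hence

$$
T\text{ is well posed}\iff[0,T+1)\text{ is positive at }\theta_T. \tag{4}
$$

**Lemma 1 (Composition).** *Let $[a,c)$ be positive, and let $(E,F)$ and $(E',F')$ represent $[a,b)$ and $[b,c)$. Then the pivot $G=\begin{bmatrix}F\\E'\end{bmatrix}$ has rank $p$. If $W=[W_1\ W_2]\in\mathbb R^{p\times2p}$ has rank $p$ and $WG=0$, then $(W_1E,\,W_2F')$ represents $[a,c)$.*

*Proof.* If $Gv=0$, there is an extremal with $z_a=z_c=0$ and $z_b=v$. Its cost is zero by (3), so its states and inputs vanish by positivity. The second line of (2) and $\lambda_c=0$ then force all costates to vanish. Thus $v=0$.

Counting dimensions gives $\ker W=\operatorname{range}G$. Finally, $(z_a,z_c)$ are the end values of an extremal exactly when the stacked vector $(Ez_a,F'z_c)$ lies in $\operatorname{range}G$. ∎

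### B. Degree Control and Horizon Search

The *size* of a polynomial pair is the sum of the row degrees of $[E\ F]$, with zero rows counted as degree zero.

**Lemma 2 (Symbolic composition).** *Let two polynomial pairs have sizes $\sigma,\sigma'$ and a pivot $G$ of rank $p$ over $\mathbb R(\theta)$. In $\widetilde O(p^{\bar\omega-1}(\sigma+\sigma'+p))$ operations one can compute $W\in\mathbb R[\theta]^{p\times2p}$ with $WG=0$, together with the pair $(W_1E,W_2F')$. This pair has size at most $\sigma+\sigma'$, and $W$ has rank $p$ at every real $\theta$.*

*Proof.* Apply (F3) with $s$ listing the row degrees of both pairs, and multiply $W$ by $\operatorname{diag}(E,F')$. Each row of the product has degree at most the $s$-degree of the corresponding row of $W$. This gives the size and cost bounds.

Suppose $v^\top W(\theta^*)=0$ for a real $v\ne0$. Then $v^\top W/(\theta-\theta^*)$ is a polynomial row annihilating $G$. Its unique coordinates with respect to $W$ are $v^\top/(\theta-\theta^*)$, which are not polynomial. This contradicts that $W$ is a module basis. ∎

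A block is *dyadic* if it has the form $[i2^j,(i+1)2^j)$. The binary expansion of $T$ partitions $[0,T)$ into a list $\mathcal D_T$ of $O(\log 2N)$ dyadic blocks of decreasing lengths.

> **Algorithm 1: Horizon search by polynomial composition**
>
> 1. *Stages.* Form the polynomial pairs $(E_k,F_k)$.
> 2. *Composition.* In order of increasing length, obtain the pair of each dyadic block in $[0,N)$ from its halves by Lemma 2.
> 3. *Evaluation.* Evaluate each block's pair, in one batch, at all $\theta_T$ for which the block belongs to $\mathcal D_T$.
> 4. *Queries.* For each $T$, compose the evaluated pairs of $\mathcal D_T$ and the closing stage from left to right by Lemma 1. With the resulting pair $(E,F)$, solve
> $$E\begin{bmatrix}I\\P\\-K\end{bmatrix}=0 \tag{5}$$
> for $P$ and $K$. Return $P^{(T)}=P$ and $J_T=\frac12x_0^\top Px_0+wT$.

**Theorem 3 (Horizon search).** *For the data of Section II-A, suppose every horizon is well posed. Then Algorithm 1 returns all $P^{(T)}$ and $J_T$, and hence $T^\star$, in*

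$$\widetilde O\big(N(d+1)n^{\bar\omega}\big)$$

*exact operations. For $d=0$, $O(Nn^{\bar\omega})$ operations suffice.*

*Proof.* Lemmas 1 and 2 give the following invariant by induction on length.

$(\ast)$ The pair constructed for a dyadic block represents it at every $\theta$ at which its denominators are nonzero and the block is positive.

By (4), all blocks in $[0,N)$ are positive at $\theta_N$. Each successive pivot therefore has rank $p$ at $\theta_N$, hence over $\mathbb R(\theta)$, and Step 2 can be completed. Every block met in the query for $T$ is positive at $\theta_T$, so the final pair represents $[0,T+1)$.

The closing stage imposes $\lambda_T=Q_T^{\rm f}x_T$ and $u_T=0$. Extremals with $z_{T+1}=0$ thus correspond to the solutions of the optimality conditions of (1). There is exactly one for each $x_0$. So (5) has a unique solution, and $\lambda_0=Px_0$. By (3), $P$ is symmetric and $J_T-wT=\frac12x_0^\top Px_0$.

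A block of length $h$ has size at most $phd$, and its construction costs $\widetilde O(p^{\bar\omega}h(d+1))$. If its right end is $b$, it belongs to $\mathcal D_T$ only when $b\le T<b+h$. It is therefore evaluated at no more than $h$ points. By (F2), summed over its entries, this costs $\widetilde O(p^2h(d+1))$. There are at most $N/h$ blocks of each of $O(\log 2N)$ lengths. Each query costs $O(p^{\bar\omega}\log 2N)$ by (F1). Adding these costs proves the bound.

For $d=0$, keep one running pair for $[0,T)$. Each horizon then needs two compositions and one solve. ∎

Horizon dependence also arises from the data of [1] once a constraint is added. For those data, let $V_T(\mu)$ be the optimal cost, without $wT$, when each $R_k$ is replaced by $(1+\mu)R_k$. Let $V_T(\infty)$ be the cost of $u=0$. Let $\kappa\ge1$ bound $V_T(\infty)/V_T(0)$ whenever $V_T(0)>0$.

**Corollary 4 (Energy budgets).** *In the setting of [1], impose $\frac12\sum_{k<T}u_k^\top R_ku_k\le\beta_T$ with $\beta_T>0$. For $0<\varepsilon\le\frac12$, all $N$ constrained optimal costs can be found to relative error $\varepsilon$ in $O(\log(1/\varepsilon)+\log\log(2+\kappa))$ rounds of $\widetilde O(Nn^{\bar\omega})$ operations.*

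*Proof.* Drop the index $T$. If $V(0)=0$, then $u=0$ is optimal. Otherwise, since $u=0$ is strictly feasible, duality gives the constrained value as $g^*=\max_{\mu\ge0}g(\mu)$. Here $g(\mu)=V(\mu)-\mu\beta$ is concave with $g(0)>0$, and a maximizer satisfies $\mu^*\le V(\infty)/\beta$.

The grid $\mu_i=\varepsilon(1+\varepsilon)^iV(0)/\beta$ passes this bound after $O(\varepsilon^{-1}\log(\kappa/\varepsilon))$ points. If $\mu^*<\mu_0$, monotonicity of $V$ gives $g(\mu_0)\ge g^*-\varepsilon V(0)\ge(1-\varepsilon)g^*$. Otherwise some $\mu_i$ lies in $[\mu^*/(1+\varepsilon),\mu^*]$, and concavity gives $g(\mu_i)\ge g^*/(1+\varepsilon)$.

Bisection on the sign of $g(\mu_{i+1})-g(\mu_i)$ finds the best grid point, using a table of repeated squares of $1+\varepsilon$. One step for all horizons takes two calls of Theorem 3 with $d=1$, each horizon supplying its own multiplier as $\theta_T$. ∎

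### C. Exact Certification

With indefinite weights, well-posedness has to be decided. Testing each block at each $\theta_T$ would again be quadratic in $N$. We instead show that the outcome for a short block changes only a few times as $\theta$ varies, and we locate the changes.

A *test* is a triple of matrices $(C,\Pi,H)$ with $H$ symmetric. It *passes* if $v^\top Hv>0$ whenever $Cv=0$ and $\Pi v\ne0$. A single stage is positive exactly when $(\pi_kB_k,\,I,\,\pi_k^2R_k)$ passes. For adjacent blocks $[a,b)$ and $[b,c)$ with pairs $(E,F)$ and $(E',F')$, the *junction test* acts on $v=(z_a,z^-,z^+,z_c)$. The equations $Cv=0$ are

$$Ez_a+Fz^-=0,\quad E'z^++F'z_c=0,\quad x_a=x_c=0,\quad x^-=x^+,$$

and we set $\Pi v=x^-$ and $v^\top Hv=(x^-)^\top(\lambda^+-\lambda^-)$. This is a discrete form of the classical broken-extremal argument of Morse theory.

**Lemma 5 (Junction test).** *(i) If both blocks are positive and represented by their pairs, then $[a,c)$ is positive if and only if the junction test passes.*

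*(ii) Either kind of test can be decided in $O(p^3)$ operations at a given $\theta$. Its outcome is constant on any interval where the following matrices have constant rank:*

$$
C,\qquad\begin{bmatrix}C\\ \Pi\end{bmatrix},\qquad\begin{bmatrix}H&C^\top\\C&0\end{bmatrix}. \tag{6}
$$

*Proof.* (i) A vector $v\in\ker C$ gives two extremals whose states agree at $b$. By (3), the joined trajectory $y$ has $\langle y,y\rangle=v^\top Hv$. So positivity implies that the test passes.

Conversely, take a nonzero trajectory with $x_a=x_c=0$. If $x_b=0$, its cost is positive because both blocks are positive. If $x_b\ne0$, minimize the cost on each block with its end states fixed. Minimizers exist by positivity. They extend to extremals because linear constraints always admit Lagrange multipliers. The test shows that their total cost is positive.

(ii) In both kinds of test, $v^\top Hv$ vanishes on $\ker\Pi$. Passing is therefore equivalent to the restriction of $H$ to $\ker C$ being positive semidefinite of rank $\operatorname{rank}\begin{bmatrix}C\\ \Pi\end{bmatrix}-\operatorname{rank}C$. Symmetric elimination decides this.

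The last matrix in (6) has rank $2\operatorname{rank}C+\operatorname{rank}(H|_{\ker C})$, as one sees by counting its null vectors. On an interval of constant ranks, $\ker C$ varies continuously and the restricted form has constant rank. Its inertia is then constant. ∎

The *cells* of a nonzero polynomial are its real roots and the components of their complement in $\mathbb R$. The next proof starts from Sylvester's tridiagonal form of Sturm's theorem; see [13].

**Lemma 6 (Locating roots in a list).** *Fix $\delta>0$. Given a nonzero polynomial $g$ of degree at most $D$, where $D\ge1$, and a sorted array of $M$ reals, one can split the array into at most $2D+1$ runs, each inside one cell of $g$, in $O(D^{1+\delta}\log 2M)$ operations.*

*Proof.* Consider tridiagonal matrices $\mathcal T(\theta)$ with nonconstant polynomials $q_1,\dots,q_s$ on the diagonal and ones beside it. Call $\sum_i\deg q_i$ the *weight*. The determinant has exactly this degree, and a product tree of $2\times2$ matrices computes it at nearly linear cost. Let $\chi(D)$ be the cost of finding the signature of such a matrix of weight at most $D$ at $2D+1$ given points.

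*Reduction to signatures.* Assume $g$ is nonconstant and replace it by its square-free part. Put $f_0=g$ and $f_1=g'$, and take the Euclidean quotients defined by $f_{i-1}=q_if_i-f_{i+1}$. The sequence ends with a nonzero constant $f_s$. Then $\det\mathcal T=g/f_s$, and deleting the first row and column leaves determinant $g'/f_s$.

Near a root $\theta^*$, a Schur complement shows that the signature is a constant plus $\operatorname{sign}(g/g')=\operatorname{sign}(\theta-\theta^*)$. Elsewhere it is locally constant. It is therefore nondecreasing, takes integer values in $[-D,D]$, and has the cells as its level sets. Running $2D$ binary searches together finds the runs at cost

$$\widetilde O(D)+O(\chi(D)\log 2M). \tag{7}$$

*Recurrence for $\chi$.* Sort the points and fix an integer $k\ge2$. Scan the diagonal, marking an index as a separator whenever adding it would raise the weight of the current segment above $D/k$. This leaves fewer than $k$ separators and at most $k$ segments, each of weight at most $D/k$.

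For each segment, use (7) to locate the points among the cells of its determinant. One further recursive call gives its signature at one point of each run, and hence at all points.

Now fix a point. If a segment is singular there, move its last index to the separators. The shortened segment is nonsingular, because the three-term recurrence prevents consecutive leading minors from both vanishing. Its signature is unchanged, because the removed Schur complement is zero.

The signature of $\mathcal T$ is the sum of the segment signatures and that of a Schur complement of order at most $2k$. This complement involves only the separators' $q_i$ and the corner entries of the inverted segments. By Cramer's rule, those entries are determined by the determinants of the original segments with at most one leading and two trailing indices removed. So $O(k)$ polynomials need to be evaluated at all points, followed by $O(k^3)$ operations per point. Hence

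$$\chi(D)\le O(k\log 2D)\,\chi(D/k)+k^3\,\widetilde O(D).$$

Weight below one means an empty matrix. Keep $k=\max(2,\lceil D^{\delta/4}\rceil)$ fixed throughout the recursion. Its depth is at most $4/\delta+1$, so $\chi(D)=O(D^{1+\delta})$. Substitution in (7) completes the proof. ∎

**Theorem 7 (Exact certification).** *Fix $\delta>0$. For any data as in Section II-A, with no definiteness assumption, the set $\mathcal C$ of well-posed horizons and the values $P^{(T)},J_T$ for $T\in\mathcal C$ can be computed in $O\big((N(d+1)n^4)^{1+\delta}\big)$ exact operations.*

*Proof.* *Building the pairs.* Run Steps 1 and 2 of Algorithm 1. Before composing a block $[a,c)$ of length $h$, find the rank of its pivot over $\mathbb R(\theta)$ by evaluation at $phd+1$ distinct points. If the rank is below $p$, then Lemma 1, $(\ast)$ and (4) show that no $T\ge c$ is well posed. In that case replace $N$ by $c-1$ and continue.

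*Testing the blocks.* Sort the $\theta_T$. Give each dyadic block its stage test or the junction test of its halves. For length $h$, every minor of the matrices (6) has degree at most $2phd$. Evaluate each matrix at $2phd+1$ distinct points, choose a largest nonsingular submatrix at a point of greatest rank, and interpolate its determinant. An empty determinant is $1$.

Let $g$ be the product of the three determinants. Away from its roots, all three ranks take their generic values. By Lemma 5(ii), the outcome is constant on each cell of $g$. Split the sorted array by Lemma 6, decide the test at one point of each run, and tag each failing run with the block's right end.

A sweep with a priority queue finds, for each $T$, the least tag of a run containing $\theta_T$. Discard $T$ if this tag is at most $T$.

*Correctness.* If all dyadic blocks in $[0,T)$ are positive at $\theta_T$, their tests pass by $(\ast)$ and Lemma 5(i). Otherwise, a shortest nonpositive one is a single stage or has positive halves, so its test fails. Thus $T$ is retained exactly when all these blocks are positive. For each retained $T$, run its query with a junction test before every composition, stopping at the first failure. By Lemma 5(i) and (4), all these tests pass exactly when $T\in\mathcal C$. In that case the query is correct, as in Theorem 3.

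*Cost.* A block of length $h$ needs $O(ph(d+1))$ eliminations of size $O(p)$. With batched evaluation, these cost $\widetilde O(p^4h(d+1))$. It also needs one call of Lemma 6 with $D=O(ph(d+1))$. The sweep handles $\widetilde O(pN(d+1))$ runs, and the queries cost $\widetilde O(Np^3)$. Sum over the blocks, using Lemma 6 with $\delta/2$ to absorb logarithms. ∎

## IV. Optimality of the Operation Count

An *algebraic computation tree* applies $+,-,\times,/$ to inputs, real constants and earlier results, and branches on signs. Its leaves carry answers, and it never divides by zero on a valid input. For fixed dimensions, a deterministic horizon selection algorithm in our model unfolds into such a tree, whose depth is its worst-case cost.

A tree that selects $T^\star$ need not compute any $J_T$. We first show that its comparisons still encode their third derivatives. The argument builds on Rabin's approach to simultaneous inequalities [14] and Strassen's Taylor expansion of programs with division [15]. Differential methods relating decision problems to matrix multiplication appear in work of Bürgisser, Karpinski and Lickteig [16].

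### A. From Comparisons to Cubic Forms

Let $\mathcal V_\ell$ be the Zariski closure of the set of sums of $\ell$ products of three complex linear forms.

**Lemma 8 (Cubic terms).** *Let $f_1,\dots,f_s$ be real rational functions of a vector $a$, regular at $0$ and on a nonempty open set $\mathcal U$. Suppose a finite tree with input $(a,c)$ decides whether $c_i>f_i(a)$ for all $i$, whenever $a\in\mathcal U$ and $0<|c_i-f_i(a)|<\frac12$ for all $i$. Suppose each path has at most $L$ multiplications and divisions, not counting affine operations. Then the cubic Taylor term of $\sum_if_i$ at $0$ lies in $\mathcal V_{3L}$.*

*Proof.* *Step 1: programs without branching.* Consider a program with $\ell$ multiplications and divisions, and any number of affine operations, that does not divide by zero at a given point. Write $v_j$ for the degree-$j$ Taylor term of a computed value $v$ there. A product $v=yz$ and a quotient $y=v/z$ both satisfy

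$$v_2=y_0z_2+y_1z_1+y_2z_0,\qquad v_3=y_0z_3+y_1z_2+y_2z_1+y_3z_0,$$

with $z_0\ne0$ for a quotient. By induction, the quadratic and cubic terms of all values lie in the ideal generated by the $\ell$ products $y_1z_1$. Every cubic term therefore lies in $\mathcal V_\ell$.

*Step 2: a path with $s$ independent comparisons.* Remove the nodes that no valid input reaches. Each tested value is then a rational function $g(a,c)$. If it is not identically zero, write

$$g(a,f(a)+e)=h^+(a,e)/h^-(a,e)$$

with nonzero polynomials $h^\pm$. Let $H^\pm$ be their homogeneous parts of lowest degree in $e$, and put $H=H^+/H^-$.

The coefficients of the $h^\pm$ with respect to $e$ are polynomials in $a$. Choose $\bar a\in\mathcal U$ at which none of the nonzero coefficients vanishes, for any node. Such points are Zariski dense.

Choose positive integers $k_1,\dots,k_s$ that give distinct weighted degrees to all occurring monomials in $e$, and set $t=(\eta^{k_1},\dots,\eta^{k_s})$. As $\eta\downarrow0$, one monomial dominates each $H^\pm(\bar a,t)$. Let $\alpha\in\mathbb Z^s$ be the difference of the two dominant exponent vectors. For $\sigma\in\{\pm1\}^s$, write $\sigma t$ for the entrywise product. Then

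$$
\operatorname{sign}H(\bar a,\sigma t)=\sigma^\alpha\operatorname{sign}H(\bar a,t)\ne0,\qquad
\frac{t_i\,\partial_{e_i}H(\bar a,t)}{H(\bar a,t)}\to\alpha_i, \tag{8}
$$

where the first relation holds for all small $\eta$.

For fixed small $\eta$ and all small $\varepsilon>0$, the sign of $g$ at the input $(\bar a,f(\bar a)+\varepsilon\sigma t)$ is that of $H(\bar a,\sigma t)$. The path followed thus depends only on $\sigma$. Consider the path for $\sigma=\mathbf 1$. The vectors $\alpha$ of its nonzero tested functions span $\mathbb F_2^s$ modulo $2$. Otherwise some $\sigma\ne\mathbf 1$ has $\sigma^\alpha=1$ for all of them, and its input reaches the same leaf although the correct answer differs.

Select $s$ of these functions, $\mathbf g=(g_1,\dots,g_s)$, whose exponent vectors have odd determinant. By (8), we can fix $\eta$ so small that the matrix $(\partial_{e_i}H_j)(\bar a,t)$ is invertible.

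*Step 3: level sets approach the graph of $f$.* Let $\nu_j$ be the degree of homogeneity of $H_j$ in $e$. The function

$$\Psi_j(a,\tau,\varepsilon)=\varepsilon^{-\nu_j}g_j(a,f(a)+\varepsilon\tau)$$

extends analytically near $(\bar a,t,0)$ and equals $H_j(a,\tau)$ at $\varepsilon=0$. The implicit function theorem solves $\Psi(a,\tau,\varepsilon)=\Psi(\bar a,t,\varepsilon)$ by a function $\tau(a,\varepsilon)$, analytic near $(\bar a,0)$, with $\tau(\bar a,\varepsilon)=t$.

Put $c_\varepsilon(a)=f(a)+\varepsilon\tau(a,\varepsilon)$. Then $\mathbf g(a,c_\varepsilon(a))$ does not depend on $a$. As $\varepsilon\to0$, each Taylor coefficient of $c_\varepsilon$ at $\bar a$ tends to that of $f$.

*Step 4: computing a level set to third order.* Fix a small $\varepsilon>0$ and let $\bar c=c_\varepsilon(\bar a)$. The Jacobian $\Gamma=\partial_c\mathbf g(\bar a,\bar c)$ is a row scaling of $\partial_\tau\Psi(\bar a,t,\varepsilon)$, so it is invertible. Define

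$$c^{(0)}=\bar c,\qquad c^{(j+1)}=c^{(j)}-\Gamma^{-1}\big(\mathbf g(a,c^{(j)})-\mathbf g(\bar a,\bar c)\big).$$

The error $c^{(j)}-c_\varepsilon(a)$ starts at $O(\|a-\bar a\|)$, and each step multiplies it by $O(\|a-\bar a\|)$. Hence $c^{(3)}$ and $c_\varepsilon$ agree to third order at $\bar a$.

Three copies of the chosen path, together with affine operations, compute $\sum_ic_i^{(3)}$. At $a=\bar a$, each copy receives the input $(\bar a,\bar c)$. That input follows the path, so no divisor vanishes. By Step 1, the cubic term of $\sum_ic_{\varepsilon,i}$ at $\bar a$ lies in $\mathcal V_{3L}$.

Letting $\varepsilon\to0$ gives the same for $\sum_if_i$. This cubic term is a rational function of $\bar a$, regular at $0$. It lies in the closed set $\mathcal V_{3L}$ for a Zariski dense set of $\bar a$, and hence also at $0$. ∎

### B. The Lower Bound

**Theorem 9 (Cost of selecting the horizon).** *Let $n\ge9$, $d\ge0$ and $N\ge(d+2)n$. Consider the instances of Section II-A with $m=1$, $\pi_k=1$, $S_k=0$, and positive definite $Q_k,R_k,Q_T^{\rm f}$ that do not depend on $\theta$. Every algebraic computation tree that returns an optimal horizon on all of them has depth*

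$$L\ \ge\ \frac{N(d+1)}{36}\left\lfloor\frac{n-1}4\right\rfloor^{\omega}.$$

*Proof.* Put $r=\lfloor(n-1)/4\rfloor\ge2$, $s=(d+1)r$ and $K=N-s-r-2$. Since $(d+2)r\le N/4$ and $N\ge18$, we have $K\ge N/2$.

*Dynamics.* The state is $(\xi,y^1,y^2,y^3,y^4)$, with $\xi\in\mathbb R$ and $y^i\in\mathbb R^r$, padded by coordinates that stay zero. Initially $\xi=1$ and all $y^i=0$, and $\xi$ never changes. Take $w=0$, $R_k=1$ and $Q_k=\rho I$.

For $1\le j\le K$ and $0\le\nu\le d$, let $X_{j\nu},Y_{j\nu},Z_{j\nu}$ be $r\times r$ matrices of independent variables. Let $X_j(\theta),Y_j(\theta),Z_j(\theta)$ be the polynomials of degree at most $d$ taking these values at $\theta=\nu$. Set them to zero for other $j$.

The first $r$ stages have $A_k=I$ and add $u_k$ to coordinate $k+1$ of $y^1$. Afterwards $y^1=u:=(u_0,\dots,u_{r-1})$, and all later $B_k$ are zero. The next $K+2$ stages, numbered $j=1,\dots,K+2$, apply

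$$(y^1,y^2,y^3,y^4)\mapsto\big(y^1,\ Z_jy^1,\ Y_{j-1}y^2,\ y^4+X_{j-2}y^3\big).$$

At $\theta=\nu$ they leave $y^4=G_\nu u$, where $G_\nu=\sum_{j=1}^KX_{j\nu}Y_{j\nu}Z_{j\nu}$. The last $s$ stages have $A_k=I$.

*Terminal costs.* Index the last $s$ horizons by $(\nu,i)$, with $0\le\nu\le d$ and $1\le i\le r$, and give them $\theta_T=\nu$. The other horizons have $\theta_T=0$. Each terminal cost is $\frac\rho2\|x_T\|^2$ plus

- $\xi^2$ for $T=1$;
- $\frac12(y^1_i+y^4_i-\xi)^2+c_{\nu i}\,\xi^2$ for horizon $(\nu,i)$;
- $3\xi^2$ for every other horizon.

Let $a$ collect $\rho$ and the entries of all $X_{j\nu},Y_{j\nu},Z_{j\nu}$. The input data are affine in $(a,c)$.

*The decision.* We have $J_1=1+\rho$ and $J_{(\nu,i)}=V_{\nu i}(a)+c_{\nu i}$ for a rational function $V_{\nu i}$. It is regular wherever $\rho\ge0$, because the Hessian in the inputs is then at least $I$. At $\rho=0$, with $e_i$ the $i$th unit vector and $v=e_i+G_\nu^\top e_i$,

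$$
V_{\nu i}=\min_u\tfrac12\big(\|u\|^2+(v^\top u-1)^2\big)=\frac1{2(1+\|v\|^2)}
=\frac14-\frac14(G_\nu)_{ii}+O(\|a\|^6). \tag{9}
$$

Put $f_{\nu i}=1+\rho-V_{\nu i}$, so that $f_{\nu i}(0)=\frac34$. Let $\mathcal U$ be the nonempty open set on which $0<\rho<1$ and all $f_{\nu i}>\frac12$.

Suppose $a\in\mathcal U$ and $0<|c_{\nu i}-f_{\nu i}(a)|<\frac12$ for all $(\nu,i)$. Then all weights are positive definite, and horizons of the third kind cost at least $3>J_1$. No horizon ties with $T=1$, and $T=1$ is optimal exactly when $c_{\nu i}>f_{\nu i}(a)$ for all $(\nu,i)$. By Lemma 8, the cubic term of $\sum f_{\nu i}$ at $0$ lies in $\mathcal V_{3L}$.

*The tensor.* Keep only the monomials with one $X$, one $Y$ and one $Z$ variable. This linear map sends a product of three linear forms to a tensor of rank at most $6$. It therefore sends $\mathcal V_{3L}$ to tensors of border rank at most $18L$. By (9), it sends our cubic term to

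$$\frac14\sum_{\nu=0}^d\sum_{j=1}^K\operatorname{tr}(X_{j\nu}Y_{j\nu}Z_{j\nu}).$$

Up to scale, this is the direct sum of $(d+1)K$ tensors of $r\times r$ matrix multiplication. By (F4), $18L\ge(d+1)Kr^\omega\ge\frac12N(d+1)r^\omega$. ∎

**Remark 1 (The original problem).** For $d=0$, these instances belong to the setting of [1] and are admissible for all small shifts by [1, Prop. 3]. Thus, for $n\ge9$ and $N\ge2n$, that problem has arithmetic complexity between $\Omega(Nn^\omega)$ and $O(Nn^{\omega+\delta})$ for every $\delta>0$. Its input has only $O(Nn^2)$ entries.

## V. Conclusion

Horizon search remains nearly linear in $N$ when the stages depend rationally, with bounded degree, on one per-horizon scalar. Uniqueness of each minimizer is enough for the composition to succeed, and it can itself be decided in time almost linear in $N$. For $n\ge9$ and $N\ge(d+2)n$, the cost in Theorem 3 is optimal among algebraic computation trees, up to logarithms and an arbitrarily small power of $n$.

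Like the theorem of [1], these results concern exact arithmetic. We give no floating-point guarantee and report no experiments, and fast polynomial arithmetic can be numerically delicate. Certification does not distinguish unbounded horizons from those with several minimizers, and its dependence on $n$ does not match the lower bound. Several independent parameters and pointwise inequality constraints are not covered.
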